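\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{Optimal Scheduling of Barrier Mode Parallel Systems with Exponential and Completely Monotone Task Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A job with a start barrier claims all of its workers at once and returns them one at a time, so workers stand idle while the next job is being assembled. The resulting loss of capacity has been studied for jobs served in order of arrival. We ask how much of it can be recovered by a scheduler that may reorder, backfill and hold back jobs, but that cannot preempt or cancel tasks and does not know their lengths in advance.

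For exponential task times whose means do not increase with the width of the job, we find the exact stability region for every number of workers. It is a simplex, and serving one class at a time attains it. For any common completely monotone task distribution with finite mean, including Pareto distributions, we prove that backfilling with non-barrier tasks recovers no capacity in the limit of many workers and proportionally wide barrier jobs. In the same limit we compute the region for one barrier class and one non-barrier class with arbitrary exponential rates. Finally, for jobs of equal expected work that can be split into any number of iid exponential tasks, we show that a fixed degree of parallelism asymptotically minimizes the mean sojourn time over all adaptive schedulers.
\end{abstract}

\section{Introduction}
A parallel system runs {\bf jobs} on $s$ {\bf workers}, and a job consists of {\bf tasks} that occupy one worker each. A job with a {\bf start barrier} and {\bf width} $k$ has to begin its $k$ tasks at the same instant. If each worker is released when its own task ends, we have the {\bf 1-barrier} Barrier Execution Mode (BEM) system of Walker and Fidler~\cite{wf}, a model of machine learning workloads on engines such as Apache Spark. Workers come free singly but are claimed in groups, so a queued BEM job is preceded by a {\bf bubble} of idle time. For identical jobs with exponential tasks, the utilization is limited to~\cite{wbf,wf}
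\begin{equation}
\varrho^*(k)=\frac{k}{s\,h(k)},\qquad h(k)=H_s-H_{s-k},
\label{eq:single}
\end{equation}
where $H_n$ is the $n$th harmonic number.

Real workloads mix jobs of different widths, with and without barriers, and \cite{wf} asks how badly this coexistence affects stability and performance. The analysis there is for first-come first-served (FCFS) service. A scheduler has other options. It can put non-BEM tasks into the bubbles, save wide jobs for favorable moments, or choose the width of each job according to the number of idle workers. An FCFS analysis cannot tell how much of the loss is due to the barrier and how much to the scheduler.

In this paper we optimize over all schedulers that do not preempt or cancel tasks and do not know task lengths in advance. There are four results.
\begin{enumerate}
\item Suppose that tasks are exponential and that wider jobs do not have longer mean task times. Then, for every $s$, the stability region is the simplex whose vertices are the origin and the single-class limits~\eqref{eq:single} (Thm.~\ref{th:exp}). With equal means FCFS attains this region. With unequal means it can fall short by a factor of $s/2$.
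\item Suppose that all tasks have the same completely monotone distribution with finite mean, and that $s\to\infty$ with BEM widths proportional to $s$. Then a non-BEM utilization of $\varrho_0$ shrinks the region available to BEM jobs by exactly the factor $1-\varrho_0$ (Thm.~\ref{th:cm}). No use can be made of the bubbles, however large they are.
\item In the same limit, for one BEM class and one non-BEM class with arbitrary exponential rates, the region is the convex hull of the origin and an explicit curve (Thm.~\ref{th:two}). Backfilling helps if and only if the non-BEM tasks have the shorter mean.
\item In the model of~\cite{wf} with Poisson arrivals and a freely chosen width, the best mean sojourn time is asymptotically attained by a fixed width (Thm.~\ref{th:mold}). When $\varrho\to1$ and $s(1-\varrho)\to\infty$, it is asymptotic to $\ln(s(1-\varrho))/(2(1-\varrho))$.
\end{enumerate}
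The first two results have a common explanation. A task placed in a bubble may still be running when the bubble would have closed, and on average the delay it causes uses up all the work gained.

\subsection{Earlier Work on Systems with Barriers}
\subsubsection{Start Barriers}
Queues in which a customer seizes several servers together and releases them independently go back to Green~\cite{green80}, who solved the FCFS model with a common exponential rate. She also showed that other service orders can improve delay measures in queues with simultaneous starts~\cite{green81}. Non-exponential service under FCFS is treated in~\cite{fg84,afanaseva}. The papers~\cite{wbf,wf} give stability conditions and network calculus bounds, and exhibit an optimal fixed width numerically. The backlogged single-class system is also the timing model of $K$-async stochastic gradient descent~\cite{dutta}. We know of no earlier determination of the multiclass stability region over all schedulers.

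\subsubsection{Start and Departure Barriers}
If a job also releases its workers together, we obtain the multiserver-job model. Its FCFS stability threshold is studied in~\cite{baccelli}, and throughput-optimal nonpreemptive schedulers are known~\cite{psychas}. Backfilling~\cite{lifka} was designed for such jobs. Wang and Grosof~\cite{wang} show that serving jobs of width $s$ in convoys gives the optimal tradeoff between their delay and the throughput of exponential jobs of width one. In that model capacity is a static packing problem, because a job can be replaced at no cost by another of its class. Without the departure barrier no such replacement is possible.

\subsubsection{Moldable Jobs}
When the efficiency of a job is a given function of its own width, fixed or nearly fixed widths are known to perform very well in large systems~\cite{berg,ghanbarian}. Under a start barrier, the idle time caused by a job depends on the other jobs in service. Thm.~\ref{th:exp} removes this dependence, after which we use a convexity argument as those papers do.

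\section{Stability under Optimal Scheduling}
\label{sec:stab}
We first define the stability region and then compute it for exponential tasks. Tab.~\ref{tab} collects the results of this section and the next.

\begin{table}
\caption{Stability regions under optimal scheduling}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{3.3cm}|c|p{2.9cm}|}\hline
workload & workers & region\\ \hline\hline
exponential tasks, wider jobs have no longer means & any $s$ & $\sum_c\varrho_c/\varrho^*(k_c)\le1$\\ \hline
BEM and non-BEM, one completely monotone law & $s\to\infty$ & BEM-only region scaled by $1-\varrho_0$\\ \hline
one BEM and one non-BEM class, any exponential rates & $s\to\infty$ & convex hull of the origin and \eqref{eq:curve}\\ \hline
\end{tabular}
\end{table}

\subsection{System Model}
There are finitely many classes. A job of class $c$ has width $k_c\le s$. Its task times are positive and have survival function $\bar F_c$ and finite mean $m_c$. All task times are independent. The tasks of a non-BEM job may start separately, so we count them as jobs of width one. At job rate $\lambda_c$, the utilization of class $c$ is $\varrho_c=k_cm_c\lambda_c/s$.

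The system starts empty. A {\bf scheduler} may start a job of class $c$ whenever $k_c$ workers are idle. It knows the classes and their distributions, observes all starts and completions, may randomize, and may leave workers idle. It learns about the length of a task only by watching it run, and every task runs to completion. Let $N_c(T)$ be the number of class $c$ jobs started in $[0,T]$.

\begin{definition}[Stability region]
A vector $(\varrho_c)\ge0$ is sustainable if some scheduler with an unlimited supply of jobs achieves
\begin{equation*}
\liminf_{T\to\infty}\frac{k_cm_c\,\E[N_c(T)]}{sT}\ge\varrho_c\quad\text{for all }c.
\end{equation*}
The stability region $\mathcal R_s$ is the closure of the set of sustainable vectors.
\end{definition}

The following standard argument justifies the name. We call a system with arrivals {\bf stable} if its backlog is bounded in probability.

\begin{lemma}
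\label{lem:region}
The set $\mathcal R_s$ is convex. Under Poisson arrivals, no scheduler is stable outside $\mathcal R_s$, and some scheduler is stable at each interior point.
\end{lemma}
\begin{proof}
The arrivals can be regarded as part of the randomness of the scheduler. In a stable system $N_c(T)/T\to\lambda_c$ in probability, so its utilization vector is sustainable by Fatou's lemma.

Next, form a cycle by running a scheduler for time $T$ and then waiting until all workers are idle. The lengths $X$ of the tasks started satisfy $\sum\min(X,1)\le s(T+1)$, so by Wald's identity their expected number is $O(T)$. For any $x$, the final wait is at most $x+\sum X1_{\{X>x\}}$, so its mean is $o(T)$. Repeating long cycles therefore sustains the original vector up to an arbitrarily small loss. Interleaving the cycles of two schedulers gives convexity.

With arrivals, run such cycles, and when the required queue is empty start a dummy job that holds its workers for simulated task times. The numbers of starts and of arrivals per cycle are iid across cycles. At an interior point we can make the mean number of starts the larger one in every class. Each queue is then bounded by a Lindley recursion with negative drift.
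\end{proof}

\subsection{Stability with Exponential Tasks}
Assume that all tasks are exponential and that
\begin{equation}
k_c<k_d\ \Longrightarrow\ m_c\ge m_d .
\label{eq:order}
\end{equation}
This holds for the hybrid and heterogeneous models analyzed in~\cite{wf}, where all means are equal. It also holds when a given amount of work is divided among $k_c$ tasks.

Fix $u$ with $0\le u<m_{\max}=\max_cm_c$. Call a class and its tasks {\bf slow} if $m_c>u$, and {\bf fast} otherwise. Let $n(t)$ be the number of running tasks, and let $R_u(t)$ be the sum of the rates of the running slow tasks. We use the convention $0/0=0$.

\begin{lemma}
\label{lem:slow}
For every scheduler and every $T$,
\begin{equation*}
\sum_{c\text{ slow}}h(k_c)\,\E[N_c(T)]\le\E\int_0^T\frac{R_u(t)}{n(t)}\,dt+H_s .
\end{equation*}
\end{lemma}
\begin{proof}
Let $\kappa$ be the largest width of a slow class. By~\eqref{eq:order}, every fast class has width at least $\kappa$. Put
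\begin{equation*}
g=h(\kappa)/\kappa,\qquad D(i)=\bigl(gi-h(i)\bigr)^+,\quad 0\le i\le s .
\end{equation*}
The function $h(i)=\sum_{j=0}^{i-1}1/(s-j)$ is convex and $h(0)=0$. Hence $D(i)=gi-h(i)$ for $i\le\kappa$, $D(i)=0$ for $i\ge\kappa$, and
\begin{align}
D(i+j)&\le D(i)+D(j),\label{eq:subadd}\\
D(i+1)-D(i)&\ge g-1/(s-i).\label{eq:incr}
\end{align}
Here~\eqref{eq:incr} is an equality for $i<\kappa$, and its right side is negative for $i\ge\kappa$.

Consider a state with $i=s-n$ idle workers, $y$ running slow tasks, and total completion rate $R$. Let $\pi=R_u/R$ and define the potential
\begin{equation*}
U=gy+\pi D(i).
\end{equation*}
Initially $U=0$, and always $0\le U\le g(y+i)\le gs\le H_s$. We follow $U$ through the three kinds of events.

{\it A fast job starts.} This requires $i\ge\kappa$, so $D(i)=0$ beforehand. Since $y$ is unchanged, $U$ does not decrease.

{\it A slow job of width $k\le\kappa$ starts.} The new share $\pi'$ is at least $\pi$. By~\eqref{eq:subadd}, $U$ increases by
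\begin{equation*}
gk+\pi'D(i-k)-\pi D(i)\ge gk-\pi D(k)\ge h(k).
\end{equation*}

{\it A task completes.} Let the running tasks have rates $\mu_1,\dots,\mu_n$. Let $\chi_j$ be one if task $j$ is slow and zero otherwise, and let $\pi_j$ be the value of $\pi$ after task $j$ ends. For $n\ge2$ we have $\pi_j=(R_u-\chi_j\mu_j)/(R-\mu_j)$, and so
\begin{equation*}
\sum_j\mu_j(\pi_j-\pi)=\sum_j\mu_j(\pi-\chi_j)\,\frac{\mu_j}{R-\mu_j}.
\end{equation*}
The numbers $\mu_j(\pi-\chi_j)$ sum to zero. They are nonpositive for slow tasks and nonnegative for fast ones, and the factor $\mu_j/(R-\mu_j)$ is larger for each fast task than for each slow one. The sum is therefore nonnegative, which gives $\sum_j\mu_j\pi_j\ge R\pi=R_u$. By~\eqref{eq:incr}, the drift of $U$ due to completions is
\begin{multline*}
-gR_u+D(i+1)\sum_j\mu_j\pi_j-R_uD(i)\\
\ge R_u\bigl(D(i+1)-D(i)-g\bigr)\ge-R_u/n .
\end{multline*}
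This also holds for $n=1$, where $D(i+1)=D(s)=0$.

Adding the jumps and the drift over $[0,T]$, taking expectations, and using $U(T)\le H_s$ proves the lemma.
\end{proof}

\begin{theorem}[Exact stability region]
\label{th:exp}
For exponential tasks satisfying~\eqref{eq:order}, every scheduler obeys
\begin{equation}
\sum_cm_ch(k_c)\,\E[N_c(T)]\le T+m_{\max}H_s
\label{eq:finite}
\end{equation}
for all $T$. The stability region is
\begin{equation*}
\mathcal R_s=\Bigl\{(\varrho_c)\ge0:\ \sum_c\varrho_c/\varrho^*(k_c)\le1\Bigr\}.
\end{equation*}
\end{theorem}
\begin{proof}
Integrate Lem.~\ref{lem:slow} over $u\in[0,m_{\max})$. Class $c$ is slow for $u<m_c$, so the left side becomes that of~\eqref{eq:finite}. A running task of rate $\mu$ contributes $\mu$ to $R_u$ for $u<1/\mu$, so $\int R_u(t)\,du=n(t)$. This gives~\eqref{eq:finite}, and hence $\mathcal R_s$ lies in the simplex.

If only class $c$ is served, each job as early as possible, then after the initial starts all workers are busy following each start. The next start comes $k_c$ completions later, after a mean time of $m_ch(k_c)$. This attains the vertices of the simplex, and $\mathcal R_s$ is convex.
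\end{proof}

When all means equal $m$ and the widths are iid, FCFS is stable for $m\sum_c\lambda_ch(k_c)<1$~\cite{green80,wf}. Thm.~\ref{th:exp} shows that no scheduler does better.

With unequal means the order matters greatly. Let the jobs alternate between a single task of mean $1$ and a BEM job of width $s$ with task mean $1/(sH_s)$. FCFS never runs two of the single tasks together, so it serves at most one pair per unit time. By Thm.~\ref{th:exp}, the optimum is $s/2$ pairs.

\section{Stability of Hybrid Systems with Many Workers}
\label{sec:hybrid}
With non-exponential tasks, the age of a task tells the scheduler something about its remaining length. We study this case in large systems. Class $0$ consists of non-BEM tasks, so $k_0=1$. Classes $1,\dots,C$ are BEM classes with
\begin{equation}
k_c/s\to\alpha_c\in(0,1)\quad\text{as }s\to\infty .
\label{eq:scale}
\end{equation}
This is the regime in which bubbles can take up a constant fraction of the capacity. The functions $\bar F_c$ do not depend on $s$, and in this section they are continuous and strictly decreasing.

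\subsection{Fluid System Model}
\begin{definition}[Plan]
A plan with horizon $T$ is a finite list of launches with times $0\le t_1\le\dots\le t_M\le T$, classes $c_n$, and masses $a_n$. The mass is $\alpha_{c_n}$ if $c_n\ge1$, and is any number in $[0,1/2]$ if $c_n=0$. The load of the plan is
\begin{equation*}
B(t)=\sum_{n:\,t_n\le t}a_n\bar F_{c_n}(t-t_n).
\end{equation*}
\end{definition}

Fix weights $w_c\ge0$ and give a plan the value $\sum_nw_{c_n}m_{c_n}a_n$. Let $V(T,\beta)$ be the supremum of the values of plans with horizon $T$ and load at most $\beta$. This is nondecreasing and subadditive in $T$, so $V(\beta)=\lim_{T\to\infty}V(T,\beta)/T$ exists.

A plan with load at most $2$ launches mass at most
\begin{equation*}
M_0=2/\min_c\bar F_c(1)
\end{equation*}
in any unit interval. For integer $L$, its launches of age at least $L$ therefore contribute at most
\begin{equation}
M_0\sum_{j\ge L}\max_c\bar F_c(j)
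\label{eq:old}
\end{equation}
to the load. This tends to zero as $L\to\infty$, because the means are finite.

\begin{lemma}[Fluid limit]
\label{lem:fluid}
The function $V(\beta)$ is continuous at $\beta=1$, and
\begin{equation*}
\lim_{s\to\infty}\ \max_{\varrho\in\mathcal R_s}\ \sum_cw_c\varrho_c=V(1).
\end{equation*}
\end{lemma}
\begin{proof}
{\it Continuity.} Let $\bar\alpha=\max(1/2,\alpha_1,\dots,\alpha_C)$ and $\delta=(1-\bar\alpha)/4$. Choose $L$ so that~\eqref{eq:old} is at most $\delta$. For $\theta>0$ put
\begin{equation*}
q=\max_c\max_{0\le x\le L}\frac{\bar F_c(x+\theta\delta)}{\bar F_c(x)}<1,\qquad\varepsilon=\frac{\delta(1-q)}2 .
\end{equation*}
Take a plan with load at most $1+\varepsilon$, and delay launch $n$ by $\theta(a_1+\dots+a_{n-1})$. The age of launch $j$ at launch $n$ grows by $\theta(a_j+\dots+a_{n-1})$.

Suppose the original load of launches $1,\dots,n$ at time $t_n$ exceeded $1-\delta$. Launch $n$ accounts for at most $\bar\alpha$ of it. The launches older than $L$ account for at most $\delta$, and so do those with $a_j+\dots+a_{n-1}\le\delta$. The remainder is at least $\delta$, and the delay multiplies it by at most $q$. In every case, then, the new load is at most $1-\varepsilon$. The horizon grows by at most $\theta M_0(T+1)$. Hence $V(1+\varepsilon)\le(1+\theta M_0)V(1-\varepsilon)$. Since $\theta$ is arbitrary and $V$ is nondecreasing, $V$ is continuous at $1$.

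{\it Lower bound.} Now let $\varepsilon>0$ be small. Take a plan with horizon $T$ and load at most $1-2\varepsilon$. Repeat it with period $T+L$, where $L\ge2$ makes~\eqref{eq:old} at most $\varepsilon$. The scheduler attempts each launch at its planned time, using $\lfloor a_ns\rfloor$ tasks for class $0$, and skips the launch if too few workers are idle.

Assign task times to all planned launches in advance. A launch can be skipped only if, with unlimited workers and no skipping, more than $s$ tasks would be running just after it. That number is a sum of independent Bernoulli variables with mean at most $(1-\varepsilon/2)s$ for large $s$. By Chebyshev's inequality a launch is skipped with probability $O(1/s)$. The lower limit is therefore at least $V(T,1-2\varepsilon)/(T+L)$. Let $T\to\infty$ and then $\varepsilon\to0$.

{\it Upper bound.} Take any scheduler and any time window of length $T$. Among the tasks started in the window by time $t$, let $Z(t)\le s$ be the number still running. Let
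\begin{equation*}
Q(t)=\sum_i\bar F_{c_i}(t-t_i),
\end{equation*}
summed over all tasks started in the window by time $t$, whether running or not. Number the tasks in order of starting. The start time and class of a task are determined by the randomness of the scheduler and the lengths of earlier tasks. So for fixed $t$, $Z(t)-Q(t)$ is a sum of martingale differences whose conditional variances add up to at most $Q(t)$. Thus
\begin{equation*}
\E\bigl[(Q(t)-Z(t))^2\bigr]\le\E[Q(t)]=\E[Z(t)]\le s .
\end{equation*}

Choose a finite grid in the window that includes its end, with a spacing $\delta'$ such that $\bar F_c(x)\le(1+\varepsilon)\bar F_c(x+\delta')$ for all $c$ and $x\le T$. With probability $1-O(1/s)$ we have $Q\le(1+\varepsilon)s$ at all grid points, and hence $Q\le(1+\varepsilon)^2s$ throughout. Give each non-BEM task mass $1/s$. For large $s$, the starts in the window then form a plan with load at most $(1+\varepsilon)^3$.

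The exceptional event is harmless. The number of tasks started in the window is at most $Q/\min_c\bar F_c(T)$, with $Q$ taken at the end of the window. By the Cauchy--Schwarz inequality, its expectation on the exceptional event is $O(\sqrt s)$. These estimates are uniform over schedulers and windows. So the upper limit is at most $V(T,(1+\varepsilon)^3)/T$. Let $T\to\infty$ and then $\varepsilon\to0$.
\end{proof}

The sets $\mathcal R_s$ are compact, convex and downward closed in the nonnegative orthant. Lem.~\ref{lem:fluid} says that their support functions converge. They therefore converge in Hausdorff distance to a set $\mathcal R$ whose support function in direction $w$ is $V(1)$.

It is convenient to work with plans in which the system is full after every launch. Fix a background load $B_0(t)$ that decreases continuously and strictly from $B_0(0)=1$ to zero. For a list of classes and masses $a_n\in[0,1)$, define the {\bf greedy times} as follows: $u_0=0$, and $u_n\ge u_{n-1}$ is the unique solution of
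\begin{equation*}
B_0(u_n)+\sum_{j<n}a_j\bar F_{c_j}(u_n-u_j)=1-a_n .
\end{equation*}
If the list comes from a plan with load at most $1-\varepsilon$, and $B_0(T_0)\le\varepsilon$, then
\begin{equation}
u_n\le t_n+T_0\quad\text{for all }n .
\label{eq:greedy}
\end{equation}
Indeed, if this holds for all $j<n$, the left side of the defining equation is at most $\varepsilon+(1-\varepsilon-a_n)$ at time $t_n+T_0$.

\subsection{Stability with Completely Monotone Tasks}
A distribution is {\bf completely monotone} if it is a mixture of exponentials, that is, $\bar F(x)=\int e^{-\mu x}p(d\mu)$ for a probability measure $p$ on $(0,\infty)$. Examples are the bimodal exponential straggler model of~\cite{wf}, the Pareto laws $\bar F(x)=(1+x)^{-a}$, and the Weibull and gamma laws with shape at most one.

We begin with a finite mixture $\bar G(x)=\sum_{i=1}^dp_ie^{-\mu_ix}$ of mean $m_G$, common to all classes. Let $A=\mathrm{diag}(\mu_i)$, and let $v$ be the unit vector with entries $\sqrt{p_i}$. Then
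\begin{equation*}
\bar G(x)=\ip{v}{e^{-xA}v},\qquad m_G=\ip{v}{A^{-1}v}.
\end{equation*}
Put $\xi_0=A^{-1}v/m_G$, and use the background load $B_0(t)=\ip{v}{e^{-tA}\xi_0}$. It describes workers that have been continuously busy for a long time. The greedy gaps $\Delta_n=u_n-u_{n-1}$ are then determined by
\begin{equation}
\xi_n^-=e^{-\Delta_nA}\xi_{n-1},\quad\xi_n=\xi_n^-+a_nv,\quad\ip{v}{\xi_n}=1 .
\label{eq:forward}
\end{equation}
Define the elapsed time plus the remaining work,
\begin{equation*}
\Phi(a_1,\dots,a_M)=u_M+\ip{A^{-1}v}{\xi_M}.
\end{equation*}
Up to a constant, $\Phi-m_G\sum_na_n$ is the total idle time. The next lemma says that adding tasks anywhere in the list never reduces it.

\begin{lemma}[Added work never reduces idle time]
\label{lem:key}
The function $\Phi$ is continuous on $[0,1)^M$, and $\partial\Phi/\partial a_n\ge m_G$ on $(0,1)^M$ for every $n$.
\end{lemma}
\begin{proof}
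All vectors in~\eqref{eq:forward} have positive entries, so $\ip{v}{A\xi_n^-}>0$. By the implicit function theorem, $\Phi$ is smooth. We compute its gradient by the adjoint method and then apply a minimum principle.

{\it The gradient.} Starting from $\eta_M=A^{-1}v$, define backwards
\begin{equation*}
\eta_n^-=\eta_n+\frac{a_n\ip{\eta_n}{Av}}{\ip{v}{A\xi_n^-}}\,v,\qquad\eta_{n-1}=e^{-\Delta_nA}\eta_n^- .
\end{equation*}
These vectors also have positive entries. By construction,
\begin{equation*}
\ip{\eta_{n-1}}{A\xi_{n-1}}=\ip{\eta_n^-}{A\xi_n^-}=\ip{\eta_n}{A\xi_n}.
\end{equation*}
At $n=M$ this equals $\ip{v}{\xi_M}=1$. Hence, for all $n$,
\begin{equation}
\ip{\eta_n^-}{A\xi_n^-}=\ip{\eta_n}{A\xi_n}=1 .
\label{eq:conserved}
\end{equation}
Differentiating~\eqref{eq:forward} gives $\ip{v}{d\xi_n}=0$ and
\begin{equation*}
d\xi_n=e^{-\Delta_nA}d\xi_{n-1}-A\xi_n^-\,d\Delta_n+v\,da_n .
\end{equation*}
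Take the inner product with $\eta_n^-$ and use~\eqref{eq:conserved} to get
\begin{equation*}
\ip{\eta_n}{d\xi_n}=\ip{\eta_{n-1}}{d\xi_{n-1}}-d\Delta_n+\ip{v}{\eta_n^-}\,da_n .
\end{equation*}
Summing over $n$, with $d\xi_0=0$, yields
\begin{equation*}
\partial\Phi/\partial a_n=\ip{v}{\eta_n^-}\ge\ip{v}{\eta_n}=:\psi_n .
\end{equation*}

{\it The minimum principle.} Choose $n$ so that $\psi_n$ is smallest. It remains to show that $\psi_n\ge m_G$.

Let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $v^\perp$ that diagonalizes the quadratic form of $A$ on $v^\perp$. Then $Ae_j=\gamma_je_j-b_jv$ with $\gamma_j>0$, and we choose the sign of $e_j$ so that $b_j\ge0$. Along any trajectory $x(t)=e^{-tA}x(0)$,
\begin{equation}
\frac{d}{dt}\ip{e_j}{x}=b_j\ip{v}{x}-\gamma_j\ip{e_j}{x}.
\label{eq:relax}
\end{equation}
Adding a multiple of $v$ does not change $\ip{e_j}{x}$.

Along the forward trajectory from $\xi_0$ to $\xi_n$ we have $\ip{v}{x}\le1$. Initially $\gamma_j\ip{e_j}{\xi_0}=b_j$, because $\ip{e_j}{A\xi_0}=0$. By~\eqref{eq:relax}, the bound $\gamma_j\ip{e_j}{x}\le b_j$ persists. Thus
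\begin{equation*}
\ip{e_j}{A\xi_n}=\gamma_j\ip{e_j}{\xi_n}-b_j\le0 .
\end{equation*}

On the piece of the backward trajectory from $\eta_r^-$ to $\eta_{r-1}$, with $r>n$, the quantity $\ip{v}{x}$ decreases to $\psi_{r-1}\ge\psi_n$. So $\ip{v}{x}\ge\psi_n$ all the way from $\eta_M$ to $\eta_n$. Initially $\gamma_j\ip{e_j}{\eta_M}=b_j\psi_M\ge b_j\psi_n$. By~\eqref{eq:relax}, the bound $\gamma_j\ip{e_j}{x}\ge b_j\psi_n$ persists. Thus
\begin{equation*}
\ip{e_j}{A\eta_n}=\gamma_j\ip{e_j}{\eta_n}-b_j\psi_n\ge0 .
\end{equation*}

Finally, $A^{-1}v,e_1,\dots,e_{d-1}$ is an orthogonal basis for the inner product $\ip{\cdot}{A\,\cdot}$, with squared norms $m_G,\gamma_1,\dots,\gamma_{d-1}$. Expanding~\eqref{eq:conserved} in this basis gives
\begin{equation*}
1=\frac{\psi_n}{m_G}+\sum_j\frac{\ip{e_j}{A\eta_n}\ip{e_j}{A\xi_n}}{\gamma_j}\le\frac{\psi_n}{m_G}.\qedhere
\end{equation*}
\end{proof}

The change of basis is a matrix form of the classical duality between Stieltjes and complete Bernstein functions~\cite{ssv}.

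Let $\mathcal B=\{\varrho\in\mathbb R^C:(0,\varrho)\in\mathcal R\}$ be the limiting region of the BEM classes on their own.

\begin{theorem}[Backfilling recovers no capacity]
\label{th:cm}
Assume~\eqref{eq:scale}, and let all tasks have the same completely monotone distribution $F$ with finite mean $m$. Then
\begin{equation*}
\mathcal R=\bigl\{(\varrho_0,\varrho):\ 0\le\varrho_0\le1,\ \varrho\in(1-\varrho_0)\mathcal B\bigr\}.
\end{equation*}
For a single BEM class with $k_1/s\to\alpha$, this is the triangle
\begin{equation*}
\varrho_0+\frac{\tau}{\alpha m}\,\varrho_1\le1,\quad\text{where }\tau\text{ solves }\ \alpha\sum_{j\ge0}\bar F(j\tau)=1 .
\end{equation*}
\end{theorem}
\begin{proof}
Write $V_0$ for the function $V$ with $w_0$ replaced by zero. In terms of support functions, we must show that $V(1)=\max\{w_0,V_0(1)\}$. The inequality $\ge$ holds because non-BEM tasks alone can keep all workers busy.

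For the converse, fix a small $\varepsilon>0$. Restrict $p$ to a large compact interval, round the rates up to a fine grid, and normalize. This gives finite mixtures with $\bar G\le2\bar F$ that converge to $\bar F$ uniformly on compact sets. By dominated convergence, we can choose one with $\bar G(1)\ge\bar F(1)/2$ and
\begin{equation*}
M_0\sum_{j\ge0}\ \sup_{j\le x\le j+1}|\bar F(x)-\bar G(x)|\le\varepsilon .
\end{equation*}
Then $|m_G-m|\le\varepsilon$. Also, if a plan has load at most $1$ under either distribution, its loads under $F$ and $G$ differ by at most $\varepsilon$.

Take a plan with horizon $T$, $F$-load at most $1-2\varepsilon$, and total non-BEM mass $W$. Its $G$-load is at most $1-\varepsilon$. Let $a$ be its list of masses. The remaining work in $\Phi$ is at most $1/\min_i\mu_i$, so~\eqref{eq:greedy} gives $\Phi(a)\le T+K$, with $K$ independent of the plan.

Now set all non-BEM masses to zero. By Lem.~\ref{lem:key}, $\Phi$ falls by at least $m_GW$. The greedy times of the new list form a plan with the same BEM launches, horizon $T+K-m_GW$, and $G$-load at most $1$. Its $F$-load is at most $1+\varepsilon$. The value of the original plan is therefore at most
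\begin{equation*}
w_0mW+V_0(T+K-m_GW,\,1+\varepsilon).
\end{equation*}
Divide by $T$ and let $T\to\infty$ to get
\begin{equation*}
V(1-2\varepsilon)\le\max\{w_0m/m_G,\ V_0(1+\varepsilon)\}.
\end{equation*}
Letting $\varepsilon\to0$ and using Lem.~\ref{lem:fluid} proves the first claim.

For one BEM class, launching at intervals of $\tau$ gives load at most $1$. Conversely, let $\tau'<\tau$ and choose $J$ with $\alpha\sum_{j=0}^J\bar F(j\tau')>1$. Consider a plan of $N$ BEM launches with load at most $1$. For each $n>J$ there must be some $1\le j\le J$ with $t_n-t_{n-j}>j\tau'$. Iterating gives $t_N\ge(N-J)\tau'$. Hence $\mathcal B=[0,\alpha m/\tau]$.
\end{proof}

Some assumption on $F$ is necessary. With deterministic tasks and $\alpha=0.6$, only one BEM job runs at a time, and the other $40\%$ of the workers can serve non-BEM tasks at no cost.

\subsection{Stability with Two Arbitrary Exponential Rates}
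The theorems above do not cover non-BEM tasks that are shorter than the BEM tasks. We now consider one BEM class with $k_1/s\to\alpha$ and exponential tasks of rate $1$, together with exponential non-BEM tasks of any rate $\nu>0$. For $z\in(\alpha,1]$ define
\begin{align*}
f_z(x)&=1-(z-\alpha)e^{x}-(1-z)e^{\nu x},\\
I(z)&=\int_0^\infty f_z(x)^+\,dx,\qquad P(z)=\ln\frac{z}{z-\alpha}.
\end{align*}
Here $z$ will be the fraction of workers running BEM tasks just after a BEM job starts, $P(z)$ the period between such starts, and $I(z)$ the size of the bubble.

\begin{theorem}
\label{th:two}
For this workload, $\mathcal R$ is the closed convex hull of $(0,0)$, $(1,0)$ and the points
\begin{equation}
(\varrho_0,\varrho_1)=\Bigl(1-\frac{\alpha+I(z)}{P(z)},\ \frac{\alpha}{P(z)}\Bigr),\quad\alpha<z\le1 .
\label{eq:curve}
\end{equation}
It is strictly larger than the triangle obtained by serving one class at a time if and only if $\nu>1$.
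\end{theorem}
\begin{proof}
{\it Achievability.} Launch BEM jobs with period $P=P(z)$. In the periodic regime their load is $ze^{-t}$ for $0\le t<P$, and its integral over a period is $\alpha$. Keep the non-BEM load at
\begin{equation*}
\ell(t)=\min\{1-ze^{-t},\ (1-z)e^{\nu(P-t)}\}.
\end{equation*}
This is possible because $\ell(0)=\ell(P)=1-z$ and the required inflow $\ell'+\nu\ell$ is nonnegative. The total load is $1-f_z(P-t)^+$. Since $f_z$ is decreasing and $f_z(P)\le0$, the idle time per period is $I(z)$. The utilizations are therefore~\eqref{eq:curve}.

To obtain a plan, start empty and postpone the inflow to the points of a grid with spacing $\delta$. The load is then at most $e^{\nu\delta}$, and the continuity in Lem.~\ref{lem:fluid} applies.

{\it Converse.} Let $\Lambda\ge w_0$ be the maximum of $w_0\varrho_0+w_1\varrho_1$ over the stated hull. Take a plan with horizon $T$ and load at most $1-\varepsilon$, and pass to its greedy times with $B_0(t)=e^{-\nu t}$. We count the background as non-BEM load. By~\eqref{eq:greedy}, $u_M\le T+O(1)$.

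Let the BEM launches occur at $\sigma_1<\dots<\sigma_N$, and let $z_n$ be the BEM load just after $\sigma_n$. Then $z_n-\alpha=z_{n-1}e^{-(\sigma_n-\sigma_{n-1})}$. Taking logarithms and summing,
\begin{equation}
\sum_{n=2}^NP(z_n)\le u_M+\ln(1/\alpha).
\label{eq:telescope}
\end{equation}
At a time $\sigma_n-x\in[\sigma_{n-1},\sigma_n)$, the BEM load is $(z_n-\alpha)e^x$ and the non-BEM load is at most $(1-z_n)e^{\nu x}$. The idle fraction is therefore at least $f_{z_n}(x)$. The system is full at $\sigma_{n-1}$, so $f_{z_n}(\sigma_n-\sigma_{n-1})\le0$. Hence this interval contains idle time at least $I(z_n)$.

The work remaining at time $u_M$ is bounded. So the non-BEM work launched is at most $u_M-\sum_{n\ge2}(\alpha+I(z_n))+O(1)$. Up to $O(1)$, the value of the plan is thus at most
\begin{multline*}
w_0u_M+\sum_{n\ge2}\bigl[w_1\alpha-w_0(\alpha+I(z_n))\bigr]\\
\le w_0u_M+(\Lambda-w_0)\sum_{n\ge2}P(z_n).
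\end{multline*}
By~\eqref{eq:telescope} this is at most $\Lambda T+O(1)$. Hence $V(1)\le\Lambda$. The hull is downward closed, since it contains $(1,0)$ and, at $z=1$, the point $(0,\alpha/P(1))$ of largest height. It therefore equals $\mathcal R$.

{\it Comparison.} The triangle is $\varrho_0+\varrho_1P(1)/\alpha\le1$. Since $P(1)=\alpha+I(1)$, the left side at the point~\eqref{eq:curve} equals $1+(I(1)-I(z))/P(z)$. For $z<1$, the definition of $f_z$ shows that $I(z)<I(1)$ exactly when $\nu>1$.
\end{proof}

The schedules that generate the boundary are simple. They start BEM jobs periodically, backfill every free worker, and stop backfilling a fixed time before the next BEM start. For example, $\alpha=1/2$, $\nu=2$ and $z=3/4$ give $\varrho_1\approx0.455$ and $\varrho_0\approx0.431$. Serving one class at a time would allow only $\varrho_0\approx0.369$.

\section{Performance Bounds for Moldable BEM Jobs}
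We now use the workload of the experiments in~\cite{wf}. Jobs arrive as a Poisson process of rate $\varrho<1$. A job run with width $k$ has $k$ iid exponential tasks of mean $s/k$, so the utilization is $\varrho$ whatever widths are used. In~\cite{wf} the width is a system parameter. Here the scheduler may choose any $k\in\{1,\dots,s\}$ for each job when it starts, on the basis of the whole history.

The mean sojourn time of a stable scheduler is the lower limit, as $T\to\infty$, of the expected total sojourn time of the jobs started by $T$, divided by $\varrho T$. Let $\mathcal T^*(s,\varrho)$ be its infimum over stable schedulers. Define
\begin{equation*}
\varphi(x)=\frac{-\ln(1-x)}{x}=\sum_{j\ge0}\frac{x^j}{j+1},
\end{equation*}
and let $\alpha\in(0,1)$ solve $\varphi(\alpha)=1/\varrho$. The series shows that $\varphi$ is convex, that $\varphi'\ge1/2$, and that
\begin{equation}
1-\varrho\le\alpha\le2(1-\varrho)/\varrho .
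\label{eq:alpha}
\end{equation}
It also gives $\alpha\sim2(1-\varrho)$ as $\varrho\to1$.

\begin{theorem}[Optimal degree of parallelism]
\label{th:mold}
Let $s(1-\varrho)\to\infty$ with $\varrho$ bounded away from zero. Then
\begin{equation*}
\mathcal T^*(s,\varrho)=(1+o(1))\,\frac{\ln(\alpha s)}{\alpha}.
\end{equation*}
FCFS with a suitable fixed width $k\sim\alpha s$ attains this asymptotically.
\end{theorem}
\begin{proof}
By~\eqref{eq:alpha}, $\alpha s\to\infty$. Comparing $h(k)$ with integrals gives
\begin{equation}
\frac{s}{s+1}\,\varphi\Bigl(\frac{k}{s+1}\Bigr)\le\frac sk\,h(k)\le\varphi\Bigl(\frac ks\Bigr).
\label{eq:sandwich}
\end{equation}

{\it Lower bound.} Treat each width as a class. The means $s/k$ satisfy~\eqref{eq:order}. For a stable scheduler, take a sequence of horizons along which the lower limit is attained and the numbers $\E[N_k(T)]/(\varrho T)$ converge. By stability their limits sum to one, and so they form the distribution of a random width $K$. By~\eqref{eq:finite},
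\begin{equation*}
\E[(s/K)h(K)]\le1/\varrho .
\end{equation*}
Jensen's inequality and~\eqref{eq:sandwich} give
\begin{equation*}
\varphi\bigl(\E[K]/(s+1)\bigr)\le\varphi(\alpha)+1/(\varrho s).
\end{equation*}
Since $\varphi'\ge1/2$, we get $\E[K]\le\bar k:=\lceil\alpha s+5/\varrho\rceil$.

A job of width $k$ has mean execution time $sH_k/k$. The formula $H_k/k=-\int_0^1x^{k-1}\ln(1-x)\,dx$ extends this to a convex decreasing function of real $k$. Jensen's inequality now gives
\begin{equation*}
\mathcal T^*\ge sH_{\bar k}/\bar k\sim\ln(\alpha s)/\alpha .
\end{equation*}

{\it Upper bound.} Use FCFS with $k=\lfloor(1-\varepsilon)\alpha s\rfloor$, where $\varepsilon=(\ln\alpha s)^{-1/2}$. As in~\cite{wf}, the time from one start until $k$ workers are idle is stochastically at most $\Omega$, the $k$th smallest of $s$ exponentials of mean $s/k$, whatever the history. Given the arrival times, the waiting times are therefore stochastically at most those of an M$\mid$G$\mid$1 queue with service time $\Omega$.

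By~\eqref{eq:sandwich} and convexity, $\E[\Omega]\le(1-\varepsilon)/\varrho+\varepsilon$. Hence $1-\varrho\,\E[\Omega]\ge\varepsilon(1-\varrho)$. As $\Omega$ is a sum of independent exponentials, $\E[\Omega^2]\le2\E[\Omega]^2\le2/\varrho^2$. The Pollaczek--Khinchine formula and~\eqref{eq:alpha} bound the mean waiting time by
\begin{equation*}
\frac{1}{\varrho\,\varepsilon(1-\varrho)}\le\frac{2}{\varrho^2\varepsilon\alpha}=o\Bigl(\frac{\ln\alpha s}{\alpha}\Bigr).
\end{equation*}
The mean execution time is $sH_k/k\sim\ln(\alpha s)/\alpha$.
\end{proof}

For comparison, remove the barrier and take $k=s$. A job at the head of the queue then starts all of its tasks within $s$ completions, which occur at rate $s$. The same M$\mid$G$\mid$1 comparison bounds its mean sojourn time by $H_s+1/(1-\varrho)$. Without a barrier, the straggler term and the congestion term are added. With a barrier they are multiplied, under every scheduler.

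\section{Conclusions}
We have determined the capacity of 1-barrier systems under the best scheduler that neither preempts tasks nor knows their lengths. For exponential tasks whose means do not increase with width, the single-class limits determine the whole stability region for every $s$. For a common completely monotone distribution, and in the limit of many workers, non-BEM work costs as much capacity as it would if there were no bubbles to fill. In both cases, separating the relevant classes in time is enough. With two exponential classes in that limit, backfilling pays exactly when the non-BEM tasks are shorter, and we have computed by how much. For moldable jobs with exponential tasks, adapting the width brings no first-order gain in sojourn time.

Several questions remain. We have no closed form for $\mathcal B$ with several BEM widths and non-exponential tasks, although we expect it to be a simplex in the completely monotone case. Separating classes requires long cycles near the boundary of the region, and we have not optimized the resulting delay. Schedulers that cancel tasks, as in the $(s,k,l)$ systems of~\cite{wf}, are outside our model.

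\end{document}
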